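# Verifying Model-Based Solutions of Nonconvex-Strongly Concave Minimax Problems with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic minimax problem with decision-dependent distributions can be solved through a fitted model, which may be wrong, or by zeroth-order methods, which are expensive. We ask how many samples are needed to check the answer of an untrusted model. In the nonconvex-strongly concave setting, we show that verifying an $\epsilon$-stationary point has worst-case sample complexity
$$\tilde\Theta\big((d_1+\kappa^2d_2\min\{\kappa,d_2\})\,\sigma^2L^2\epsilon^{-4}\big).$$
Here $d_1,d_2$ are the dimensions of the two players, $\sigma^2$ is the noise variance, $L$ and $\tau$ are the smoothness and strong concavity constants, and $\kappa=L/\tau$. The upper bound holds for every model. The lower bound holds for every adaptive test of one quadratic model. For quadratic models in high dimension, we also determine the cost of tolerating an error $\lambda$ in the curvature: it is free up to $\lambda=\sqrt{L\tau}$ and multiplies the dual term by $\lambda^2/(L\tau)$ beyond that. Our tests use large batches on a few directions, and we prove that spreading the samples over many directions is polynomially worse.

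**Keywords:** Zeroth-order methods, decision-dependent distributions, minimax optimization, verification, lower bounds.

## 1 Introduction

When two competitors set prices, the demand they observe depends on both decisions. Such situations lead to the stochastic minimax problem with decision-dependent distributions (SMDD) of Wood and Dall'Anese [18],
$$\min_{x\in\mathbb R^{d_1}}\Phi(x),\qquad \Phi(x):=\max_{y\in\mathcal Y}F(x,y),\qquad F(x,y):=\mathbb E_{\xi\sim\mathcal D(x,y)}[f(x,y,\xi)].\tag{1}$$
The map $\mathcal D$ is unknown, and a sample is obtained by deploying a pair $(x,y)$.

Wood et al. [19] and Gao and Liu [6] fit a parametric model of $\mathcal D$ and optimize it, so their guarantees depend on the quality of the model. Luo and Liu [15] use no model. With $d=d_1+d_2$, they give a sample bound of $\mathcal O(d^2\kappa^4\epsilon^{-6})$ for a zeroth-order descent ascent method. They also compare one direction sampled many times with many directions sampled once, and conclude in favor of the latter.

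These two approaches suggest a third: solve the model, check its answer with fresh samples, and run a zeroth-order method only if the check fails. This is useful only if checking is cheaper than solving. The difficulty is the inner maximization. The true objective can agree closely with the model at almost every point tried, and still have its maximizer at the end of a narrow ridge.

We determine the cost of the check. Write $n_\epsilon:=\sigma^2L^2\epsilon^{-4}$. Our contributions are the following.

- Ellipsoidal Zeroth-Order Verification (E-ZOV) uses $\tilde{\mathcal O}((d_1+\kappa^2d_2\min\{\kappa,d_2\})n_\epsilon)$ samples for any model (Theorem 1). This is optimal up to logarithms, simultaneously in all parameters (Theorem 3).
- For models quadratic in $y$, Spherical Zeroth-Order Verification (S-ZOV) tolerates a curvature error $\lambda$ using $\tilde{\mathcal O}((d_1+\kappa^2d_2(\kappa+\lambda^2/\tau^2))n_\epsilon)$ samples (Theorem 2). This is optimal up to logarithms in high dimension (Theorem 4). In particular, checking a pair $(x,y)$ without a model costs $\tilde\Theta((d_1+\kappa^4d_2)n_\epsilon)$ there.
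- A test that divides its budget equally among $m$ random primal directions needs $\Omega(d_1\sqrt{\min\{m,d_1\}}\,n_\epsilon)$ samples (Proposition 1). The preference for many directions in [15] is thus reversed for verification.

Two lines of earlier work are closest to ours.

**Checking versus Solving.** Ghadimi and Lan [7] validate candidate points by estimating their gradients. With decision-dependent noise, the estimators of [10] need a number of samples quadratic in the dimension. For (1), one would also have to solve the inner problem. Known methods for this have dimension exponent $2$ at fixed condition number [1], and $3$ [13] or about $2.71$ [21] in general. The exponent is at least $2$ [17], and it exceeds $2$ without conditioning [16]. Our exponents for checking are $1$ and $2$, respectively. For linear objectives on a ball, it is known that the optimal value can be estimated with linearly many samples; see [20] and the result of Maiti et al. discussed there. Our $d_1$ term is a nonlinear version of that fact, and our main contribution is the $d_2$ term. Verification of untrusted learners is studied in [9].

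**Exploration of Convex Functions.** Bubeck and Eldan [4] and Lattimore [12] construct distributions that distinguish a given convex function from every convex function with a lower minimum. See [2] for the latest regret bounds in this area. Lemma 2 is a statement of the same kind for a single Gaussian, and its use of smoothed curvature is inspired by Lattimore and György [13]. Bakhtiari et al. [3] hide a minimizer inside a quadratic to obtain an information ratio of order $d^2$. Theorem 3 uses a smooth, strongly convex version of their idea.

Section 2 gives the setting and a sampling subroutine. Sections 3 and 4 analyze the two tests, and Section 5 proves the lower bounds.

## 2 Preliminaries

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants, $Z$ is a standard Gaussian vector, and $\operatorname{sd}$ denotes standard deviation.

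**Assumption 1.** Any $(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ can be deployed to obtain a fresh sample, and $\operatorname{Var}f(x,y,\xi)\le\sigma^2$. The accuracy satisfies $\epsilon^2\le\sigma L$.

**Assumption 2.** On the whole space, $\nabla F$ is $L$-Lipschitz and $F(x,\cdot)$ is $\tau$-strongly concave. The set $\mathcal Y$ is compact and convex.

**Assumption 3.** We are given a model $\hat F$ satisfying Assumption 2, with primal function $\hat\Phi$, and a point $\hat x$ with $\|\nabla\hat\Phi(\hat x)\|\le\epsilon/2$.

Like the estimators of [15], our tests may deploy points outside $\mathcal Y$, which is why the assumptions are global. No relation between $F$ and $\hat F$ is assumed.

Let $h:=F-\hat F$. Let $y^*$ and $\hat y$ maximize $F(\hat x,\cdot)$ and $\hat F(\hat x,\cdot)$ over $\mathcal Y$. Danskin's formula $\nabla\Phi(\hat x)=\nabla_xF(\hat x,y^*)$ (see [14]) gives
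$$\|\nabla\Phi(\hat x)\|\le\frac\epsilon2+\|\nabla_xh(\hat x,\hat y)\|+L\|y^*-\hat y\|.\tag{2}$$
We set $\rho:=\epsilon/(8L)$ and $\ell:=\log(2\kappa d\sigma L/\epsilon^2)$. The notation $\tilde{\mathcal O}$ hides powers of $\ell$.

**Definition 1.** The model is *$(\gamma,\lambda)$-accurate* if
$$\|\nabla h(x,y)\|\le\gamma+\lambda\|(x,y)-(\hat x,\hat y)\|\quad\text{for all }(x,y).$$
A *$(\gamma,\lambda)$-verifier* is a possibly adaptive and randomized test with the following properties on every problem satisfying Assumptions 1 and 2.

- (Soundness) If $\|\nabla\Phi(\hat x)\|>\epsilon$, it rejects with probability at least $2/3$.
- (Completeness) If the model is $(\gamma,\lambda)$-accurate, it accepts with probability at least $2/3$.

### 2.1 Gaussian Inequalities

Let $\chi:\mathbb R^k\to\mathbb R$ have a Lipschitz gradient, let $e$ be a unit vector, and put $Z_e=\langle Z,e\rangle$. Gaussian integration by parts writes the three expectations below as the covariances of $\chi(Z)$ with $Z_e$, $Z_e^2-1$ and $\|Z\|^2-k$. Hence
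$$|\mathbb E\,\partial_e\chi|\le\operatorname{sd}(\chi),\qquad|\mathbb E\,Z_e\partial_e\chi|\le\sqrt2\operatorname{sd}(\chi),\qquad|\mathbb E\langle Z,\nabla\chi\rangle|\le\sqrt{2k}\operatorname{sd}(\chi).\tag{3}$$
We also use the Gaussian Poincaré inequality
$$\operatorname{sd}(\chi)^2\le\mathbb E\|\nabla\chi\|^2.\tag{4}$$

### 2.2 Two-Point Comparisons with Mixed Batch Sizes

Let $H$ be either $h(\cdot,\hat y)$ or $h(\hat x,\cdot)$. One sample gives an unbiased estimate of a value of $H$. A discrepancy may be small and widespread, or large and rare. Algorithm 1 therefore tries a geometric range of splits between directions and batch size, following Levin's work-investment strategy (see [8]). Below, $C_0$ is a large absolute integer.

**Algorithm 1** Compare$(H,z_0,A,\eta)$

1. Put $t_j=2^{j-1}\eta$. Let $J$ be the least integer with $t_J\ge C_0\sigma\log(2\sigma/\eta)$.
2. For $j=0,\dots,J$, draw $m_j=12J4^j$ independent pairs $(Z,Z')$ of independent standard Gaussian vectors.
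3. For each pair at level $j$, estimate $W=H(z_0+AZ)-H(z_0+AZ')$ by the median of $C_0J$ averages, each of $b_j=\lceil128\sigma^2/t_j^2\rceil$ sampled differences.
4. Reject if some estimate at some level $j$ exceeds $t_j/2$ in absolute value. Otherwise accept.

**Lemma 1.** Suppose that $2L\|A\|_F^2\le\sigma$ and $\eta\le\sigma$, and let $\nu=\operatorname{sd}(H(z_0+AZ))$. Algorithm 1 uses $\mathcal O(J^4\sigma^2/\eta^2)$ samples, where $J=\mathcal O(\log(2\sigma/\eta))$. It rejects with probability at least $0.9$ if $\nu\ge\eta$. It accepts with probability at least $0.9$ if $\nu\le c_0\eta/J$, for an absolute constant $c_0>0$.

*Proof.* The sample count follows from $4^J=\mathcal O(J^2\sigma^2/\eta^2)$. By Chebyshev's inequality, each average errs by more than $t_j/4$ with probability at most $1/4$. There are at most $16J4^J$ pairs. By Hoeffding's inequality and a union bound, all medians have error at most $t_j/4$ with probability at least $0.95$.

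Since $\mathbb EW^2=2\nu^2$, the probability that some pair has $|W|>t_j/4$ is at most
$$\sum_j32m_j\nu^2/t_j^2\le CJ^2\nu^2/\eta^2.$$
This proves the acceptance claim.

Now let $\nu\ge\eta$. It suffices to find a level with $\mathbb P(|W|>t_j)\ge4^{-j}/(4J)$, because such a pair is then drawn with probability at least $1-e^{-3}>0.95$. Suppose that there is no such level.

As $H$ is $2L$-smooth, we can write $W=G+R$, where $G$ is a centered Gaussian and
$$|R|\le Q:=L(\|AZ\|^2+\|AZ'\|^2).$$
The variable $Q$ is a combination of $\chi^2_1$ variables with nonnegative weights summing to at most $\sigma$. Thus $\mathbb P(Q>4\sigma)\le1/4$, and Jensen's inequality gives $\mathbb Ee^{Q/(4\sigma)}\le\sqrt2$.

The supposition at level $0$ now gives $\mathbb P(|G|\le5\sigma)\ge1/2$, so $\operatorname{sd}(G)\le8\sigma$. It follows that $\mathbb P(|W|>t)\le Ce^{-ct/\sigma}$ for all $t$. For large $C_0$, this gives $\mathbb E[W^2;|W|>t_J]\le\eta^2/4$. Therefore
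$$2\nu^2=\mathbb EW^2\le t_0^2+\sum_{j<J}t_{j+1}^2\,\mathbb P(|W|>t_j)+\frac{\eta^2}4\le\frac{3\eta^2}4,$$
a contradiction. □

## 3 E-ZOV: Algorithm and Complexity Analysis

We describe the test in Section 3.1 and analyze it in Section 3.2.

### 3.1 E-ZOV algorithm

Write $p=-F(\hat x,\cdot)$ and $\hat p=-\hat F(\hat x,\cdot)$, and set
$$\theta=\frac{\tau\rho^2}{25d_2},\qquad T=\sqrt{2\log(4\kappa)},\qquad\eta_2=\theta\max\Big\{\sqrt{\frac{d_2}\kappa},\frac1{3T}\Big\}.$$
The model decides where to sample. We choose
$$(\bar y,A)\in\operatorname*{arg\,min}_{y\in\mathcal Y,\ \det B\ne0}\ \mathbb E\,\hat p(y+BZ)-\theta\log|\det B|.\tag{5}$$
This is a Gaussian variational approximation [5], and it requires no samples. A minimizer exists because $\mathbb E\hat p(y+BZ)\ge\hat p(y)+\frac\tau2\|B\|_F^2$. One may restrict to $B\succ0$, where the problem is convex. For a quadratic model, the solution is $\bar y=\hat y$ and $A=\sqrt\theta\,(\nabla^2\hat p)^{-1/2}$.

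Let $c_1\le1/2$ be a small absolute constant.

**Algorithm 2** Ellipsoidal Zeroth-Order Verification (E-ZOV)

1. Set $\mu_1=c_1\rho/\ell$, $s_1=\mu_1/\sqrt{d_1}$ and $\eta_1=\epsilon s_1/8$. Run Compare$(h(\cdot,\hat y),\hat x,s_1I,\eta_1)$.
2. Solve (5) and run Compare$(h(\hat x,\cdot),\bar y,A,\eta_2)$.
3. Accept if both comparisons accept.

### 3.2 Complexity analysis of E-ZOV

The following lemma shows that agreement under this one Gaussian excludes every hidden ridge.

**Lemma 2.** The singular values of $A$ lie in $[\sqrt{\theta/L},\sqrt{\theta/\tau}]$. If $\operatorname{sd}(h(\hat x,\bar y+AZ))\le\eta_2$, then $\|y^*-\hat y\|\le2\rho$.

*Proof.* Put $\varphi(z)=p(\bar y+Az)$ and $\hat\varphi(z)=\hat p(\bar y+Az)$. The optimality conditions of (5) are
$$\mathbb E[\nabla\hat\varphi(Z)Z^\top]=\theta I,\qquad\langle\mathbb E\nabla\hat\varphi(Z),A^{-1}(y-\bar y)\rangle\ge0\quad(y\in\mathcal Y).\tag{6}$$
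After integration by parts, the first condition reads $A^\top\mathbb E[\nabla^2\hat p(\bar y+AZ)]A=\theta I$. This gives the bounds on the singular values.

Let $r=\|y^*-\bar y\|$. We show that $r\le\rho$, and may assume $r>0$. Put $v=A^{-1}(y^*-\bar y)$, $e=v/\|v\|$ and
$$D(z)=\varphi(0)-\varphi(z)+\langle\nabla\varphi(z),z\rangle\ge0.$$
Strong convexity gives $\varphi(0)-\varphi(v)\ge\tau r^2/2$. Convexity gives $\varphi(v)\ge\varphi(z)+\langle\nabla\varphi(z),v-z\rangle$. Together they yield
$$\frac\tau2r^2\le D(z)-\|v\|\,\partial_e\varphi(z)\qquad\text{for every }z.\tag{7}$$
Let $\delta=d_2\theta$. Apply (3) to $\varphi-\hat\varphi$, and use (6), Jensen's inequality and $\eta_2\le\theta\sqrt{d_2}$. We obtain
$$\mathbb E\,\partial_e\varphi\ge-\eta_2,\qquad\mathbb E\,Z_e\partial_e\varphi\ge\theta-\sqrt2\eta_2,\qquad\mathbb ED\le\mathbb E\langle Z,\nabla\varphi\rangle\le\tfrac52\delta.\tag{8}$$

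*Case 1: $\eta_2=\theta\sqrt{d_2/\kappa}$.* Averaging (7) and using $\|v\|\le r\sqrt{L/\theta}$, we get
$$\frac\tau2r^2\le\frac52\delta+r\sqrt{\delta\tau}.$$

*Case 2: $\eta_2=\theta/(3T)$.* We average (7) with a weight that leans towards $y^*$. Let $\bar Z_e$ be $Z_e$ clipped to $[-T,T]$, and put $w=1+\bar Z_e/T$. Then $0\le w\le2$ and $\mathbb Ew=1$.

The function $\partial_e\varphi$ is Lipschitz with constant $L\|A\|^2\le\kappa\theta$. The variable $Z_e-\bar Z_e$ is centered and independent of $Z-Z_ee$. Hence
$$\begin{aligned}\mathbb E[(Z_e-\bar Z_e)\partial_e\varphi(Z)]&=\mathbb E\big[(Z_e-\bar Z_e)\big(\partial_e\varphi(Z)-\partial_e\varphi(Z-Z_ee)\big)\big]\\&\le\kappa\theta\,\mathbb E[(Z_e-\bar Z_e)Z_e]=\kappa\theta\,\mathbb P(|Z_e|>T)\le\theta/4,\end{aligned}$$
where the last step uses $\mathbb P(|Z_e|>T)\le e^{-T^2/2}$. By (8) and $T\ge\sqrt2$,
$$\mathbb E[w\,\partial_e\varphi]\ge-\eta_2+\frac{3\theta/4-\sqrt2\eta_2}{T}\ge0.$$
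Multiplying (7) by $w$ and averaging gives $\tau r^2/2\le2\mathbb ED\le5\delta$.

In both cases $r\le5\sqrt{\delta/\tau}=\rho$. The same argument with $\hat p$ in place of $p$ gives $\|\hat y-\bar y\|\le\rho$, and the triangle inequality finishes the proof. □

**Theorem 1.** Under Assumptions 1–3, E-ZOV is a $(\gamma,0)$-verifier with $\gamma=c_1\epsilon/(\kappa^{3/2}\ell)$. Its sample complexity is
$$\tilde{\mathcal O}\big((d_1+\kappa^2d_2\min\{\kappa,d_2\})\,n_\epsilon\big).$$

*Proof.* In both calls, the matrix has Frobenius norm at most $\rho$ and the threshold is at most $\epsilon^2/L\le\sigma$. Thus Lemma 1 applies, with $J\le C(\ell+\log(1/c_1))$. The sample bound follows from
$$\frac{\sigma^2}{\eta_1^2}=\mathcal O(\ell^2d_1n_\epsilon),\qquad\frac{\sigma^2}{\eta_2^2}=\mathcal O\big(\kappa^2d_2\min\{\kappa,T^2d_2\}\,n_\epsilon\big).$$

Let $\nu_1,\nu_2$ be the standard deviations tested by the two calls. If $\nu_1<\eta_1$, then (3) and the $2L$-smoothness of $h$ give
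$$\|\nabla_xh(\hat x,\hat y)\|\le\|\mathbb E\nabla_xh(\hat x+s_1Z,\hat y)\|+2L\mu_1\le\frac{\eta_1}{s_1}+2L\mu_1\le\frac\epsilon4.\tag{9}$$
If also $\nu_2<\eta_2$, then Lemma 2 and (2) give $\|\nabla\Phi(\hat x)\|\le\epsilon$. So whenever $\|\nabla\Phi(\hat x)\|>\epsilon$, one of the calls rejects with probability at least $0.9$.

If the model is $(\gamma,0)$-accurate, then (4) gives
$$\nu_1\le s_1\gamma\le\frac{8c_1\eta_1}\ell,\qquad\nu_2\le\gamma\sqrt{\theta/\tau}\le\frac{40c_1\eta_2}\ell.$$
For small $c_1$, both are below the acceptance threshold of Lemma 1. The test then accepts with probability at least $0.8$. □

**Remark 1.** All deployments are chosen before any sample is seen. Majority voting reduces the error probability to $\alpha$ at the price of a factor $\mathcal O(\log(1/\alpha))$. Soundness does not depend on how the model was obtained, so the test can follow any model-based method whose output satisfies Assumption 3.

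## 4 S-ZOV: Algorithm and Complexity Analysis

A model may locate the solution correctly while having the wrong curvature. We now ask the test to accept such models too. We assume that $\hat F(\hat x,\cdot)$ is quadratic, as the objectives in both experiments of [15] are.

### 4.1 S-ZOV algorithm

The dual perturbation is now isotropic, and its radius shrinks as the tolerance $\lambda$ grows.

**Algorithm 3** Spherical Zeroth-Order Verification (S-ZOV)

1. Perform Step 1 of Algorithm 2.
2. Set $\mu_2=\min\{\rho/\sqrt\kappa,\ c_1\tau\rho/(\lambda\ell)\}$, $s_2=\mu_2/\sqrt{d_2}$ and $\eta_2'=\tau\rho s_2/2$. Run Compare$(h(\hat x,\cdot),\hat y,s_2I,\eta_2')$.
3. Accept if both comparisons accept.

### 4.2 Complexity analysis of S-ZOV

**Lemma 3.** If $\hat p$ is quadratic and $\operatorname{sd}(h(\hat x,\hat y+s_2Z))\le\eta_2'$, then $\|y^*-\hat y\|\le2\rho$.

*Proof.* Inequality (7) holds for any center in $\mathcal Y$ and any invertible matrix. We use it with $\hat y$ and $s_2I$. Smoothness gives $\mathbb ED\le L\mu_2^2/2\le\tau\rho^2/2$. Since $\nabla\hat p$ is affine and $\hat y$ minimizes $\hat p$ over $\mathcal Y$,
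$$\mathbb E\,\partial_e\hat\varphi=s_2\langle\nabla\hat p(\hat y),e\rangle\ge0.$$
Hence $\mathbb E\,\partial_e\varphi\ge-\eta_2'$ by (3). Averaging (7), with $\|v\|=r/s_2$, gives $r^2\le\rho^2+\rho r$. Thus $r\le2\rho$. □

**Theorem 2.** Suppose that Assumptions 1–3 hold, $\hat F(\hat x,\cdot)$ is quadratic and $0\le\lambda\le2L$. Then S-ZOV is a $(\gamma,\lambda)$-verifier with $\gamma=c_1\epsilon/(\kappa\ell)$. Its sample complexity is
$$\tilde{\mathcal O}\big(\big(d_1+\kappa^2d_2(\kappa+\lambda^2/\tau^2)\big)\,n_\epsilon\big).$$

*Proof.* Lemma 1 applies as before. Soundness follows from (2), (9) and Lemma 3. For a $(\gamma,\lambda)$-accurate model, (4) bounds the two standard deviations by
$$s_1(\gamma+\lambda\mu_1)\le\frac{10c_1\eta_1}\ell,\qquad s_2(\gamma+\lambda\mu_2)\le\frac{18c_1\eta_2'}\ell.$$
This gives completeness. Finally,
$$\frac{\sigma^2}{(\eta_2')^2}=\frac{4\sigma^2d_2}{\tau^2\rho^2\mu_2^2}=\mathcal O\big(\kappa^2d_2(\kappa+\ell^2\lambda^2/\tau^2)\,n_\epsilon\big).\qquad\square$$

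**Remark 2.** The case $\lambda=2L$ needs no model. Take any pair with $\hat y\in\mathcal Y$, such as an iterate of the methods in [15], and use $\hat F=-\frac\tau2\|y-\hat y\|^2$. This model is $(\gamma,2L)$-accurate exactly when $\|\nabla F(\hat x,\hat y)\|\le\gamma$. So S-ZOV gives a sound stopping rule that accepts nearly critical pairs with $\tilde{\mathcal O}((d_1+\kappa^4d_2)n_\epsilon)$ samples.

## 5 Lower Bounds

Throughout this section, $\kappa\ge320$, $n:=d_2-1\ge1$ and $\hat x=0$. The set $\mathcal Y$ contains the ball of radius $\varrho:=400\epsilon/L$ about the origin.

We take $f(x,y,\xi)=\xi$ and $\mathcal D(x,y)=\mathcal N(F(x,y),\sigma^2)$. The bounds therefore hold even when $f$ is known and $\xi$ is observed. For a test using $N$ samples, the chain rule gives
$$\mathrm{KL}(P_F\|P_{F'})=\frac1{2\sigma^2}\sum_{t=1}^N\mathbb E_F\big[(F-F')^2(x_t,y_t)\big].\tag{10}$$
By Pinsker's inequality, this is at least $2/9$ if the test must accept $F$ and reject $F'$.

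### 5.1 Construction of hard instances

Define the bump profile
$$\psi_R(t)=\begin{cases}R^2/4-t^2/2,&0\le t\le R/2,\\\frac12(R-t)_+^2,&t\ge R/2.\end{cases}$$
Then $|\psi_R'(t)|\le(R-t)_+$. The function $\psi_R(\|\cdot\|)$ is $1$-smooth, because its Hessian eigenvalues $\psi_R''(t)$ and $\psi_R'(t)/t$ lie in $[-1,1]$.

Write $y=\varrho(s,z)$ with $s\in\mathbb R$ and $z\in\mathbb R^n$. For $g:\mathbb R^n\to\mathbb R$, define
$$F[g](x,y)=\frac L4x_1y_1-\tau\varrho^2\big(2s^2+g(z)\big).$$
When $g$ has a unique minimizer $\bar z$, also define
$$F^+[g]=F[g]+\tau\varrho^2\,\psi_{1/8}\big(\|(s-\tfrac1{16},\,z-\bar z)\|\big).$$

**Lemma 4.** Let $g$ be $2$-strongly convex and $(\kappa/2-1)$-smooth, with $\|\bar z\|\le0.6$. Then $F[g]$ and $F^+[g]$ are $\frac34L$-smooth and $\tau$-strongly concave in $y$. We have $\nabla\Phi(0)=0$ for $F[g]$, and $\|\nabla\Phi(0)\|>\epsilon$ for $F^+[g]$. If $\|\bar z\|\ge1/4$, then
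$$0\le F^+[g]-F[g]\le\tau\varrho^2\cos^2\angle(z,\bar z),\tag{11}$$
where cosines involving $z=0$ are read as zero.

*Proof.* The first claim follows by adding Hessian bounds. At $x=0$, the maximizer of $F[g]$ is $(s,z)=(0,\bar z)$. The maximizer of $F^+[g]$ is $(1/80,\bar z)$: this point lies in the quadratic part of the bump and satisfies $4s+(s-1/16)=0$. The corresponding values of $\|\nabla\Phi(0)\|$ are $0$ and $L\varrho/320>\epsilon$.

The bump has height $1/256$ and vanishes unless $\|z-\bar z\|\le1/8$. On that set the squared cosine is at least $3/4$, which proves (11). □

For the primal dimension we use the perturbations
$$q_v(x)=2\epsilon\langle v,x\rangle e^{-\|x\|^2/(2\varrho^2)},\qquad\|v\|=1.\tag{12}$$
They satisfy $\nabla q_v(0)=2\epsilon v$ and $\|\nabla^2q_v\|\le6\epsilon/\varrho\le L/4$. Thus $F[g]+q_v$ satisfies Assumption 2 and must be rejected. In all these instances $F(\cdot,0)$ is bounded, so $\Phi$ is bounded below, as [15] requires.

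### 5.2 Exact models

**Theorem 3.** There is a quadratic model for which every $(0,0)$-verifier needs
$$\Omega\big((d_1+\kappa^2d_2\min\{\kappa,d_2\})\,n_\epsilon\big)$$
samples.

*Proof.* Put $a=\min\{\kappa/8,40n\}\ge40$ and $R=1+1/a$. The model is $\hat F=F[g]$ with $g(z)=\frac{a+4}2\|z\|^2$. For a unit vector $u\in\mathbb R^n$, let
$$g_u(z)=g(z)+a\big[\psi_R(k(z))-\psi_R(\|z-u\|)\big],\qquad k(z)=\sqrt{1+\|z\|^2}.$$
The bump centered at $u$ barely covers the origin. The radial term cancels it exactly on $u^\perp$.

Where $k<R$, the Hessian of $\psi_R(k)$ is $\nabla k\nabla k^\top-(R-k)\nabla^2k$, which lies between $-I/a$ and $I$. Elsewhere this term vanishes. So the Hessian of $g_u$ lies between $3I$ and $(3a+4)I\preceq(\kappa/2-1)I$.

At $z=u/4$ we have $k>R$, and
$$\nabla g_u(u/4)=\frac{a+4}4u-a\Big(R-\frac34\Big)u=0.$$
Thus Lemma 4 applies with $\bar z=u/4$, and $F_u:=F^+[g_u]$ must be rejected.

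Fix $z$, and let $r=\|z\|$ and $\zeta=\cos\angle(z,u)$. If $r>3$, then $g_u(z)=g(z)$. Otherwise $k\ge1+r^2/5$. Also $\|z-u\|^2=k^2-2r\zeta$, so $\big|k-\|z-u\|\big|\le2r|\zeta|$. The bound on $\psi_R'$ gives
$$\begin{aligned}|g_u(z)-g(z)|&\le2ar|\zeta|\Big(\frac1a-\frac{r^2}5+2r|\zeta|\Big)_+\\&\le2ar|\zeta|\Big(\frac1a+10\zeta^2-\frac{r^2}{10}\Big)_+\le7a|\zeta|\Big(\frac1a+10\zeta^2\Big)^{3/2}.\end{aligned}$$
For uniform $u$, we have $\mathbb E\zeta^{2j}\le Cn^{-j}$ for $j\le4$. Using (11) and $a\le40n$, we obtain at every $(x,y)$
$$\mathbb E_u(F_u-\hat F)^2\le C\tau^2\varrho^4\Big(\frac1{an}+\frac{a^2}{n^4}+\frac1{n^2}\Big)\le\frac{C\tau^2\varrho^4}{an}.$$
The law of the deployments under $\hat F$ does not depend on $u$. Averaging (10) over $u$ therefore gives
$$N\ge\frac{c\,\sigma^2an}{\tau^2\varrho^4}\ge c\,\kappa^2d_2\min\{\kappa,d_2\}\,n_\epsilon.$$

For uniform $v$, we have $\mathbb E_vq_v(x)^2\le4\epsilon^2\varrho^2/d_1$ at every $x$. The same argument for $\hat F+q_v$ gives $N\ge c\,d_1n_\epsilon$. □

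### 5.3 Inexact models

**Theorem 4.** Let $0\le\lambda\le2L$ and $d_2\ge\max\{\kappa,(\lambda/\tau)^6\}$. There is a quadratic model for which every $(0,\lambda)$-verifier needs
$$\Omega\big(\big(d_1+\kappa^2d_2(\kappa+\lambda^2/\tau^2)\big)\,n_\epsilon\big)$$
samples.

*Proof.* By Theorem 3, it suffices to treat $\lambda\ge50\tau$ and to find a model requiring $c\,\kappa^2d_2(\lambda/\tau)^2n_\epsilon$ samples. Put $\mu=50\tau/\lambda\le1$. The model is $F[g]$ with $g(z)=\frac32\|z\|^2$.

*Step 1: a random pair of instances.* Draw $w\sim\mathcal N(0,I/(4n))$. Then draw $w'$ uniformly from the sphere of radius $\|w\|$ in $w^\perp$. Put $v=w+w'$ and $u=(w-w')/\|w-w'\|$, so that $u\perp v$. The event $E=\{0.4\le\|w\|\le0.6\}$ has probability at least $1/2$, since $d_2\ge50^6$. Define $S(z)=\sqrt{\mu^2+\|z\|^2}$ and
$$\begin{aligned}S_0(z)&=\sqrt{S^2-2\mu\langle w,z\rangle}+\langle w,z\rangle,\\S_1(z)&=\sqrt{S^2-2\mu\langle v,z\rangle-\langle u,z\rangle^2}+\langle w,z\rangle,\\S_*(z)&=S+(1-\mu/S)\langle w,z\rangle.\end{aligned}$$
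We use $S_0$ and $S_1$ only on $E$. Their radicands equal
$$\|z-\mu w\|^2+\mu^2(1-\|w\|^2)\quad\text{and}\quad\|P_{u^\perp}z-\mu v\|^2+\mu^2(1-\|v\|^2),$$
where $P_{u^\perp}$ is the projection onto $u^\perp$ and $\|v\|^2\le0.72$. So $S,S_0,S_1$ are convex, $2$-Lipschitz and $(2/\mu)$-smooth, and they agree at $0$.

Let $\omega$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $\|z\|\le K$ and to $0$ for $\|z\|\ge2K$. Choose it with $\|\nabla\omega\|\le C/K$ and $\|\nabla^2\omega\|\le C/K^2$. Put
$$g_i=g+3\big[(1-\omega)S+\omega S_i\big],\qquad i\in\{0,1,*\}.$$
For $i=0,1$, the terms of $\nabla^2g_i$ containing derivatives of $\omega$ have norm at most $C/K$. Fix an absolute $K\ge1$ that makes this at most $1$. Then
$$2I\preceq\nabla^2g_i\preceq\frac{10}\mu I,\qquad\frac{10}\mu=\frac\lambda{5\tau}\le\frac\kappa2-1.$$

The function $g_0-g$ is $(10/\mu)$-smooth and has zero gradient at $0$. Hence the model is $(0,\lambda)$-accurate for $F_0:=F[g_0]$, which must be accepted.

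On the unit ball, $g_1$ equals $g+3S_1$. The latter is $3$-strongly convex with gradient $-3w'$ at $0$, so its minimizer $\bar z$ satisfies $\|\bar z\|\le0.6$ and also minimizes $g_1$. By symmetry, $\bar z\in\operatorname{span}\{w,w'\}$. Differentiating along $u$ gives $\langle\bar z,u\rangle=-\|w\|/\sqrt2$, so $\|\bar z\|\ge1/4$. By Lemma 4, $F_1:=F^+[g_1]$ must be rejected.

*Step 2: comparison with a linear observation model.* Let $F_*=F[g_*]$, which need not satisfy Assumption 2. Put $\alpha=\langle w,z\rangle/\|z\|$ and $\beta=\langle w',z\rangle/\|z\|$, both read as zero at $z=0$. For $t\ge-S^2$,
$$\Big|\sqrt{S^2+t}-S-\frac t{2S}\Big|\le\frac{t^2}{2S^3}.$$
Apply this with $t=-2\mu\|z\|\alpha$, and with
$$t=-2\mu\|z\|(\alpha+\beta)-\frac{\|z\|^2(\alpha-\beta)^2}{2\|w\|^2}.$$
On $E$, for $\|z\|\le2K$ and $i=0,1$, we get $|S_i-S_*|\le\mu|\beta|+C(\alpha^2+\beta^2)$. Moreover, $\cos^2\angle(z,\bar z)\le(\alpha^2+\beta^2)/\|w\|^2$. With (11), this gives at every deployment
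$$|F_i-F_*|\le C\tau\varrho^2\big(\mu|\beta|+\alpha^2+\beta^2\big),\qquad i=0,1.\tag{13}$$

*Step 3: the test learns little about $w$ and $w'$.* Run the test on $F_*$, and put $\bar\sigma=\sigma/(\tau\varrho^2)$. After subtracting known terms and rescaling, observation $t$ is $\langle w,a_t\rangle$ plus $\mathcal N(0,\bar\sigma^2)$ noise. Here $a_t$ is determined by the past and the test's randomness, and $\|a_t\|\le6K$.

The posterior of $w$ is therefore Gaussian with covariance at most $I/(4n)$. Its mean is a martingale starting at $0$. Each increment is a standard normal variable times a predictable vector of norm at most $C/(n\bar\sigma)$. By Burkholder's inequality, the norm of this mean has fourth moment at most $CN^2/(n\bar\sigma)^4$. Splitting $w$ into its posterior mean and the Gaussian remainder gives
$$\mathbb E\,\alpha_t^4\le C\Big(\frac1n+\frac N{n^2\bar\sigma^2}\Big)^2.$$
Given $w$, the whole run is independent of $w'$. Hence $\mathbb E[\beta_t^2;E]\le C/n$ and $\mathbb E[\beta_t^4;E]\le C/n^2$.

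Suppose that $N\le c_2\bar\sigma^2n/\mu^2$ with $c_2\le1$. By (10), (13) and $n\ge\mu^{-6}$,
$$\mathbb E\Big[\sum_{i=0,1}\mathrm{KL}(P_{F_*}\|P_{F_i});E\Big]\le\frac{CN}{\bar\sigma^2}\Big(\frac{\mu^2}n+\frac1{\mu^4n^2}\Big)\le Cc_2.$$
For small $c_2$, some realization in $E$ has both $P_{F_0}$ and $P_{F_1}$ within total variation distance $1/10$ of $P_{F_*}$. The test then cannot both accept $F_0$ and reject $F_1$. Thus
$$N>\frac{c_2\bar\sigma^2n}{\mu^2}\ge c\,\kappa^2d_2(\lambda/\tau)^2n_\epsilon.\qquad\square$$

**Remark 3.** In high dimension, an exact model lowers the dual cost from $\kappa^4d_2n_\epsilon$ to $\kappa^3d_2n_\epsilon$. A quadratic model with curvature error $\sqrt{L\tau}$ already gives the whole saving. Theorems 1 and 3 match for all $d_2\ge2$, but we have not determined the optimal dependence on $\lambda$ below the dimension required in Theorem 4.

### 5.4 Directions versus batch size

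Consider a test that draws $m$ independent uniform directions $u_i\in\mathbb R^{d_1}$ and takes $b$ samples with $x$ on each line $\mathbb Ru_i$, at radii fixed in advance. It may take any number of further samples with $x=0$. This includes every test computed from the single-directional or multi-directional estimators of [15] at the candidate point.

**Proposition 1.** For the model of Theorem 3, such a test is a $(0,0)$-verifier only if
$$mb\ge c\,d_1\sqrt{\min\{m,d_1\}}\;n_\epsilon.$$

*Proof.* We use the second-moment method, as in [11]. Let $\Lambda_v$ be the likelihood ratio of $\hat F+q_v$ to $\hat F$. Since (12) is linear in $v$,
$$\mathbb E_{\hat F}[\Lambda_v\Lambda_{v'}]=\prod_{i=1}^m\mathbb E\exp\big(\alpha_i\langle v,u_i\rangle\langle v',u_i\rangle\big)$$
for deterministic numbers $0\le\alpha_i\le Cb/n_\epsilon$. If the claimed bound fails, then $\alpha_i\le Cc\,d_1/\sqrt m$ and $\sum_i\alpha_i\le Cc\,d_1^{3/2}$.

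The variable $d_1\langle v,u_i\rangle\langle v',u_i\rangle$ has mean $\langle v,v'\rangle$. As a product of two subgaussian variables, it has subexponential norm at most $C$. For small $c$, the $i$th factor is therefore at most $\exp(\alpha_i\langle v,v'\rangle/d_1+C\alpha_i^2/d_1^2)$.

Average over independent uniform $v,v'$, using $\mathbb Ee^{t\langle v,v'\rangle}\le e^{t^2/(2d_1)}$. This gives
$$\mathbb E_{\hat F}\big[(\mathbb E_v\Lambda_v)^2\big]\le\exp\Big(\frac{(\sum_i\alpha_i)^2}{2d_1^3}+\frac{C\sum_i\alpha_i^2}{d_1^2}\Big)\le e^{Cc^2}.$$
For small $c$, the mixture of the alternatives is at total variation distance less than $1/3$ from $P_{\hat F}$. This contradicts Definition 1. □

**Remark 4.** With one sample per direction, Proposition 1 forces $\Omega(d_1^{3/2}n_\epsilon)$ samples, against $\tilde{\mathcal O}(d_1n_\epsilon)$ for Step 1 of E-ZOV. A descent step needs the direction of the gradient, so it benefits from many directions. A check needs only its length, which a few precise measurements reveal.
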